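# Any nonincreasing submultiplicative curve is possible for the envelope of GMRES up to a logarithmic factor, and recognizing the exact envelopes is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envelope of GMRES is the sequence of largest relative residual norms over all initial residuals. Given a sequence $1=f(0)\ge\dots\ge f(n-1)>f(n)=0$ with $f(i+j)\le f(i)f(j)$, an $n$ by $n$ matrix is constructed whose envelope lies between $f/D$ and $f$, where $D=\pi^{-1}\log n+O(1)$. For some such sequences, every envelope lying below $f$ misses it by a factor of at least $(\pi^{-1}-o(1))\log n$, whatever the order of the matrix. Moreover, for each $0<c<1/\pi$, it is NP-hard to distinguish exact envelopes from sequences that need a factor of at least $c\log n$. If $f(1)<1$ and the successive ratios of $f$ are nonincreasing, or take at most two nonzero values, then $f$ is attained exactly.

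**Key words.** GMRES, worst-case GMRES, ideal GMRES, convergence curve, Landau constants, NP-hardness

**AMS subject classifications.** 65F10, 15A60, 68Q17

## 1. Introduction

Let $A$ be a nonsingular complex matrix, and let $\pi_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. Started from the residual $b$, the GMRES algorithm [17] produces at step $k$ a residual of Euclidean norm
$$\psi_k(A,b)=\min_{p\in\pi_k}\|p(A)b\|.$$
The *envelope* of GMRES, also called worst-case GMRES, is the sequence
$$\psi_k(A)=\max_{\|b\|=1}\psi_k(A,b),\qquad k=0,1,\dots. \tag{1}$$
It is bounded above by the ideal GMRES values $\varphi_k(A)=\min_{p\in\pi_k}\|p(A)\|$ of [9], and it can be much smaller [4], [19].

Greenbaum, Pták, and Strakoš [8] showed that, for a single initial residual, every nonincreasing curve occurs with every nonzero spectrum. Results of this kind are now known for restarted, block, and weighted GMRES [20], [12], [16]. They all concern specially chosen initial residuals. At the end of [8] the authors ask which sequences are possible for the envelope. Work on (1) has dealt with its relation to $\varphi_k$ [4], [7], [11], [19], with the maximizing vectors [5], and with special matrices such as Jordan blocks [18]. To our knowledge the question of [8] has remained open.

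Some necessary conditions are immediate. The envelope is nonincreasing, and it first vanishes at the degree of the minimal polynomial of $A$. Restarting after $i$ steps shows that $\psi_{i+j}(A)\le\psi_i(A)\psi_j(A)$. We therefore call $f$ *admissible of length $n$* if
$$1=f(0)\ge\dots\ge f(n-1)>f(n)=0,\qquad f(i+j)\le f(i)f(j)\quad(i+j\le n). \tag{2}$$
To measure how far (2) is from being sufficient, let $D(f)$ be the infimum of the numbers $D$ for which some nonsingular matrix $A$, of any order, satisfies
$$f(k)/D\le\psi_k(A)\le f(k),\qquad k=0,\dots,n. \tag{3}$$
Thus $f$ must be a valid convergence bound for $A$, and $D$ says how sharp the bound is. Let $D_n$ be the supremum of $D(f)$ over admissible sequences of length at most $n$. We prove that
$$D_n=\Big(\frac1\pi+o(1)\Big)\log n. \tag{4}$$
So (2) describes the envelopes up to a slowly growing factor, which is below $6$ for $n\le10^6$, but it does not describe them exactly. We also prove that, unless P $=$ NP, no condition that can be tested in polynomial time describes them exactly, or even improves the constant $1/\pi$.

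Section 2 gives the upper bound in (4), and section 3 gives two classes of curves that are attained exactly. Sections 4 and 5 derive restrictions on the envelope that do not follow from (2). These are combined in section 6 to give the main result, Theorem 6.2. Exact arithmetic is assumed, and $\langle x,y\rangle=y^*x$.

## 2. Constructing a matrix whose envelope is close to a given curve

We begin with three elementary facts.

First, if $r^k\ne0$ is the $k$th GMRES residual for $b$, then the *dual vector* $y=r^k/\|r^k\|^2$ satisfies
$$\langle p(A)b,y\rangle=p(0)\quad\text{whenever }\deg p\le k. \tag{5}$$
Conversely, (5) for any $y$ implies $\psi_k(A,b)\ge1/\|y\|$. Exchanging the roles of $b$ and $y$ gives $\psi_k(A^*)=\psi_k(A)$; see [5].

Second, let the *GMRES polynomial* $p$ be the minimizer of least degree. If $p=(1-z/\zeta)q$, then $x=q(A)b\neq0$, and $Ax/\zeta$ is the orthogonal projection of $x$ onto the span of $Ax$. Hence
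$$1/|\zeta|\le\|A^{-1}\|\quad\text{for every zero $\zeta$ of a GMRES polynomial.} \tag{6}$$
Locally in $A$, the minimization can thus be restricted to a fixed compact set, so $\psi_k(A)$ is continuous in $A$.

Third, $\psi_1(A)=\varphi_1(A)$ [7], [11]. Since the envelope is unchanged by scaling, a matrix with $\psi_1(A)\le\rho<1$ can be scaled so that $\|I-A\|\le\rho$.

Now let $f$ be admissible, and let $e_0,\dots,e_{n-1}$ be the standard basis. Define the weighted shift $S=S(f)$ by
$$Se_j=\frac{f(j+1)}{f(j)}\,e_{j+1}\quad(j<n-1),\qquad Se_{n-1}=0.$$
By (2), $\|S^k\|=\max_jf(j+k)/f(j)=f(k)$. This is Wallen's way of prescribing the norms of powers; see [10]. For $A=I-S$, the polynomial $(1-z)^k$ gives $\varphi_k(A)\le f(k)$.

For a lower bound we use the coefficients $\gamma_i=4^{-i}\binom{2i}{i}$ of $(1-z)^{-1/2}$, as in Landau's estimate for partial sums of power series [14]. A related bound for a Jordan block is in [18]. For $k<n$, put
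$$b=\sum_{i=0}^k\gamma_if(i)e_i,\qquad y=\sum_{i=0}^k\frac{\gamma_{i}}{f(k-i)}e_{k-i}.$$
For $0\le j\le k$ we have $\langle S^jb,y\rangle=\sum_{i=0}^{k-j}\gamma_i\gamma_{k-j-i}=1$, so (5) holds. Also $\|b\|^2=\sum_i\gamma_i^2f(i)^2$. Since $f(k)\le f(i)f(k-i)$, we have $\|y\|\le\|b\|/f(k)$, and so $\psi_k(A)\ge f(k)/\|b\|^2$. As $\gamma_i^2\le1/(\pi i)$ for $i\ge1$, this proves the following.

**Theorem 2.1.** *For every admissible $f$ of length $n$, the $n$ by $n$ bidiagonal matrix $A=I-S(f)$ satisfies*
$$\frac{f(k)}{G_k}\le\psi_k(A)\le\varphi_k(A)\le f(k),\qquad G_k=\sum_{i=0}^k\gamma_i^2\le1+\frac{1+\log k}{\pi},$$
*for $1\le k\le n$.*

## 3. Curves that are attained exactly

Let $f$ be admissible with $f(1)<1$, so that $f$ is strictly decreasing. For $0\le j<n$, put
$$w^j=\sqrt{f(j)^2-f(j+1)^2}\;e_j,\qquad r^j=\sum_{i\ge j}w^i,\qquad \lambda_j=\frac{f(j)^2}{f(j)^2-f(j+1)^2}.$$
Note that $\lambda_{n-1}=1$. Define the bidiagonal matrix $B$ by
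$$Bw^j=\lambda_jw^j-\lambda_{j+1}w^{j+1}, \tag{7}$$
where the last term is absent for $j=n-1$. Then $Br^j=\lambda_jw^j$, and so
$$r^k=p_k(B)r^0,\qquad p_k(z)=\prod_{j<k}(1-z/\lambda_j).$$
The $k$th Krylov residual space is spanned by $w^0,\dots,w^{k-1}$ and is orthogonal to $r^k$. Hence $\psi_k(B,r^0)=\|r^k\|=f(k)$, and $(B,r^0)$ is one of the pairs described in [8]. We show that for certain curves $r^0$ is the worst initial residual at every step.

We have $\langle Br^j,r^0\rangle=f(j)^2=\langle r^j,r^0\rangle$ for all $j$, so $B^Tr^0=r^0$. With $P=p_k(B)$, this gives $P^Tr^0=p_k(1)r^0=f(k)^2r^0$. Also $Pr^0\le r^0$ entrywise. If $P$ has nonnegative entries, then $P^TPr^0\le f(k)^2r^0$. Since $r^0$ is positive, it follows that $\|P\|\le f(k)$.

To decide when $P$ is nonnegative, use
$$(I-B/\lambda)w^i=(1-\lambda_i/\lambda)w^i+(\lambda_{i+1}/\lambda)w^{i+1}. \tag{8}$$

Suppose first that $\lambda_0\ge\lambda_1\ge\cdots$. Then (8) shows that $p_k(B)w^j\ge0$ for $j\ge k$. The case $j<k$ follows from $\lambda_jp_k(B)w^j=\lambda_kp_j(B)w^k$, both sides being equal to $Bp_j(B)p_k(B)r^0$.

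Suppose next that $\lambda_0,\dots,\lambda_{n-2}$ take two values $\alpha>\beta$. Apply the factors of $p_k(B)$ to $w^j$ in the following order. While the current vector is a multiple of $w^i$ with $i<n-1$, apply an unused factor with zero $\lambda_i$, if there is one. By (8), this gives a positive multiple of $w^{i+1}$. If the process stops with factors left over, there are three cases.

- It stops at $i=n-1$. Each remaining factor multiplies the vector by a nonnegative number.
- It stops with $\lambda_i=\beta$. Only factors $I-B/\alpha$ remain, and these are nonnegative matrices.
- It stops with $\lambda_i=\alpha$. Put $l=i-j+1\le k$. Then $\lambda_j,\dots,\lambda_i$ contain $\alpha$ more often than $\lambda_0,\dots,\lambda_{l-1}$ do. This means $f(j+l)/f(j)>f(l)$, which (2) excludes.

We have obtained the following result.

**Theorem 3.1.** *Let $f$ be admissible of length $n$ with $f(1)<1$. Assume that the ratios $f(j+1)/f(j)$, $0\le j\le n-2$, are nonincreasing or take at most two values. Then the $n$ by $n$ matrix (7) satisfies*
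$$\psi_k(B,r^0)=\psi_k(B)=\varphi_k(B)=\|p_k(B)\|=f(k),\qquad k=0,\dots,n.$$

## 4. The envelope of a matrix with two groups of eigenvalues

From now on $n$ is large and $\rho=1-n^{-2}$. We write $a\lesssim b$ if $a\le2^{n^C}b$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

In this section and the next, $A$ is a matrix of any order such that
$$\|I-A\|\le\rho\quad\text{and the minimal polynomial of $A$ has degree }n. \tag{9}$$
Then $\|A\|\le2$ and $\|A^{-1}\|\le n^2$. If $\mu_1,\dots,\mu_n$ are the zeros of the minimal polynomial, Newton interpolation gives
$$(z-A)^{-1}=\sum_{j=1}^n\frac{(A-\mu_1)\cdots(A-\mu_{j-1})}{(z-\mu_1)\cdots(z-\mu_j)}.$$
Consequently,
$$\|(z-A)^{-1}\|\lesssim1\quad\text{if $z$ is at distance at least $n^{-7}$ from the spectrum.} \tag{10}$$

Spectral projectors are a familiar source of upper bounds for GMRES [2], [3]. For the envelope they give a matching lower bound as well.

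**Lemma 4.1.** *Let $A$ satisfy (9). Let $\Gamma$ be a circle of radius at most $1$, at distance at least $n^{-7}$ from the spectrum, with eigenvalues on both sides. Let $A_1$ and $A_2$ be the restrictions of $A$ to the spectral subspaces for the inside and the outside of $\Gamma$. Merge the positive terms of the envelopes of $A_1$ and $A_2$ into one list $m_0\ge\dots\ge m_{n-1}$. Then $\psi_k(A)\asymp m_k$ for $0\le k<n$.*

*Proof.* The degrees of the two minimal polynomials add up to $n$, so the list has $n$ terms. Its first two terms are $\psi_0(A_1)=\psi_0(A_2)=1$. By (10), both spectral projectors have norm $\lesssim1$.

Split a unit vector as $b=b_1+b_2$. Multiply the GMRES polynomial of $b_1$ at step $h$ by that of $b_2$ at step $l$. By (6), each of them has norm $\lesssim1$ when evaluated at $A$. Thus
$$\psi_{h+l}(A)\lesssim\max\{\psi_h(A_1),\psi_l(A_2)\}.$$
If $m_0,\dots,m_{k-1}$ consist of $h$ terms of the first envelope and $l$ of the second, the maximum is $m_k$.

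Conversely, let $b_1$ and $b_2$ be unit vectors attaining $\psi_h(A_1)$ and $\psi_l(A_2)$. Let $p$ be the GMRES polynomial of $b_1+b_2$ at step $h+l+1$. Then $\|p(A)b_i\|\lesssim\psi_{h+l+1}(A)$ for $i=1,2$. Either $p$ has at most $h$ zeros inside $\Gamma$, or it has at most $l$ other zeros.

In the first case, consider a zero $\zeta$ that is not inside $\Gamma$. By (10) and the maximum principle, $(I-A_1/\zeta)^{-1}=I+A_1(\zeta-A_1)^{-1}$ has norm $\lesssim1$. Removing all such factors from $p$ gives $\psi_h(A_1)\lesssim\psi_{h+l+1}(A)$. The second case is symmetric. Hence
$$\min\{\psi_h(A_1),\psi_l(A_2)\}\lesssim\psi_{h+l+1}(A).$$
If $k\ge1$ and $m_0,\dots,m_k$ consist of $h+1$ and $l+1$ terms of the two envelopes, the minimum is $m_k$. $\square$

Thus, up to the factors hidden in $\asymp$, the envelope of a matrix with separated eigenvalues splits into two submultiplicative subsequences. If a curve has no such splitting, the eigenvalues are forced into one cluster.

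## 5. A curve that cannot be followed closely with one cluster of eigenvalues

Let $\nu$ be a large integer, and put
$$W=2^\nu,\qquad R=\nu^2,\qquad \kappa=(2R+1)W-1,\qquad K=2\kappa+2R,$$
$$N=2(\kappa-2R),\qquad n=6N,\qquad M=8n,\qquad \varepsilon=2^{-n^{C_0}},\qquad\theta=\varepsilon^M.$$
Then $\log W\sim\log n$ as $\nu\to\infty$. Only finitely many exponents $C$ occur in our uses of $\lesssim$, and none depends on $C_0$. We fix an integer $C_0\ge2$ that exceeds each of them by at least one. In particular, $1\lesssim\varepsilon$ is false.

The integers $d_m=mW+\lfloor W/2^m\rfloor$, $m\ge1$, are strictly increasing and satisfy $d_{m+l}\le d_m+d_l$. Form a list of $2N-1$ numbers, each equal to $\rho$ or $\theta$, from four consecutive parts:

1. $\kappa$ entries, equal to $\theta$ in positions $d_1,\dots,d_{2R}$ and to $\rho$ elsewhere;
2. $2R$ entries $\theta$;
3. part 1 in reverse order;
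4. $N-1-6R$ entries $\theta$.

The list contains $\rho$ exactly $N$ times. Let $F(k)$ be the number of $\theta$'s among its first $k$ entries, and define
$$f(k)=\rho^{k-F(k)}\theta^{F(k)},\qquad 0\le k<2N. \tag{11}$$
We have $F(k)\le k/2$. Indeed, $F(k)=0$ for $k<W$, $F(k)\le6R\le W/2$ for $k\le K$, and $F(k)=k-N$ for $k\ge K$. The first $K$ entries form a palindrome, so
$$f(j)f(K-j)=f(K),\qquad0\le j\le K. \tag{12}$$

The sequence (11) is submultiplicative. This amounts to saying that any $l$ consecutive entries contain at least $F(l)$ entries $\theta$. (Binary words with this property are studied in [6].) The property holds in part 1 by the subadditivity of $d_m$, and it is preserved when $\theta$'s are appended. So only blocks within parts 1–3 need to be checked.

A block of length $l\le\kappa$ lies in parts 1–2, or is the mirror image of such a block, or contains all of part 2. In the last case it has at least $2R\ge F(l)$ entries $\theta$. A longer block omits the first $i$ and the last $j$ of the $K$ entries, where $i+j<\kappa+2R$. Its number of $\theta$'s is $F(K)-F(i)-F(j)\ge F(K)-F(i+j)=F(l)$.

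**Lemma 5.1.** *Let $A$ satisfy (9), and let all its eigenvalues lie within $n^{-5}$ of one eigenvalue $\mu$. Suppose that $f(k)/D\le\psi_k(A)\le f(k)$ for $k\le K$, with $D\le n$. Then $D\ge(\pi^{-1}-o(1))\log n$, where $o(1)$ depends only on $\nu$.*

*Proof.* The plan is to factor an almost triangular matrix of ones, using vectors whose norms are controlled by $D$. Call a vector $x$ *slow for $A$* if $\psi_j(A,x)\gtrsim f(j)$ for $0\le j\le\kappa$.

*Step 1: perturbation.* If $b$ is a slow unit vector and $\|x\|\le1$, then $x+\tau b$ is slow for some $\tau$ with $|\tau|=1/n$.

To see this, let $V_j(x)=\|x\wedge Ax\wedge\dots\wedge A^jx\|$. Then
$$V_j(x)=\psi_j(A,x)\,\|Ax\wedge\dots\wedge A^jx\|\asymp\psi_j(A,x)V_{j-1}(x),$$
so $V_\kappa(x)\asymp\prod_{j\le\kappa}\psi_j(A,x)$. The exterior product for $x+\tau b$ is a polynomial in $\tau$ of degree $\kappa+1$, and its leading coefficient is the product for $b$. By Cauchy's inequality, some $\tau$ with $|\tau|=1/n$ gives
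$$V_\kappa(x+\tau b)\ge n^{-\kappa-1}V_\kappa(b)\gtrsim\prod_{j\le\kappa}f(j).$$
Each factor $\psi_j(A,x+\tau b)$ is at most $2f(j)$, so each is $\gtrsim f(j)$. The same argument applies to $A^*$, which has the same envelope.

*Step 2: the vectors $b$ and $y$.* Let $b$ be a unit vector attaining $\psi_K(A)$. Restarting at step $j$ and using (12), we get
$$\psi_j(A,b)\ge\psi_K(A)/f(K-j)\ge f(j)/D.$$
So $b$ is slow. Let $y_\kappa$ and $y_K$ be its dual vectors at steps $\kappa$ and $K$.

Apply (5) at step $K$ to the product of any $p\in\pi_j$ and the GMRES polynomial of $b$ at step $K-j$. This gives $1\le f(K-j)\|p(A)^*y_K\|$. Since $\|y_K\|\le D/f(K)$, the vector $y_K/\|y_K\|$ is slow for $A^*$.

Now apply Step 1 to $A^*$, with $x=y_\kappa/\|y_\kappa\|$. Put $\tau'=\tau\|y_\kappa\|/\|y_K\|$, so that $|\tau'|\le1/n$, and put $y=(y_\kappa+\tau'y_K)/(1+\tau')$. Then $b$ and $y$ satisfy (5) with $k=\kappa$, the vector $y/\|y\|$ is slow for $A^*$, and
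$$\|y\|\le(1+O(1/n))\,D/f(\kappa)=(1+O(1/n))\,D\,\theta^{-2R}. \tag{13}$$

*Step 3: GMRES polynomials at a drop.* Let $x$ be slow with $\|x\|\le2$. Let $d\le\kappa+1$ be a step with $f(d)=\theta f(d-1)$, and let $q$ be the GMRES polynomial of $x$ at step $d$. Then $q$ has degree $d$, and its zeros lie within $2n^{-5}$ of $\mu$. Otherwise, after removing a distant zero by (10) if necessary, we would have $f(d-1)\lesssim\psi_{d-1}(A,x)\lesssim\theta f(d-1)$, which is false.

Let $\Gamma$ be the circle $|z-\mu|=|\mu|/2$. Since $|\mu|\ge n^{-2}$, it follows that
$$q(z)=(1-z/\mu)^d\,(1+O(n^{-2}))\quad\text{on }\Gamma. \tag{14}$$

*Step 4: many polynomials that are small on $b$.* For each $0\le i<W$ there is a polynomial $u_i$ of degree $RW+i$ such that
$$\begin{gathered}\|u_i(A)b\|\le(1+O(\nu/n))\,\theta^R,\qquad u_i(0)=1+O(\nu/n),\\ u_i(z)=(1-z/\mu)^{RW+i}(1+O(\nu/n))\quad\text{on }\Gamma.\end{gathered} \tag{15}$$

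Write $i=\sum_{m\in J}2^{\nu-m}$ with $J\subset\{1,\dots,\nu\}$. Adjoin to $J$ the number $R-\sum_{m\in J}m$, which exceeds $\nu$. The enlarged set has at most $\nu+1$ elements, and it satisfies $\sum m=R$ and $\sum d_m=RW+i$.

For the first $m$ in this set, take the GMRES polynomial of $b$ at step $d_m$. It reduces $b$ to norm at most $f(d_m)\le\theta^m$. Suppose that we have reached a polynomial $u$ with a bound $\|u(A)b\|\le\beta$, and let $m$ be the next element. By Step 1, $x=u(A)b/\beta+\tau b$ is slow for some $|\tau|=1/n$. Let $q$ be the GMRES polynomial of $x$ at step $d_m$. Replace $u$ by $q\,(u+\beta\tau)$, and $\beta$ by $(1+1/n)\theta^m\beta$.

The constants in Step 1 do not accumulate, because $b$ is the same each time. The added term $\beta\tau$ is $O(\theta/n)$, whereas $|1-z/\mu|^{\deg u}\ge2^{-n}$ on $\Gamma$. So (14) gives (15).

Apply the same construction to $A^*$ and $y/\|y\|$, and conjugate the coefficients. This gives polynomials $v_j$ of degree $RW+j$ that have the last two properties in (15) and satisfy $\|v_j(A)^*y\|\le(1+O(\nu/n))\theta^R\|y\|$.

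*Step 5: the triangular matrix.* For $0\le i,j<W$, let
$$g_{ij}=\langle u_i(A)b,\;v_j(A)^*y\rangle=\langle p(A)b,y\rangle,\qquad p=u_iv_j.$$
If $i+j<W$, then $\deg p\le\kappa$, and (5) gives $g_{ij}=1+O(\nu/n)$.

Suppose that $i+j\ge W$, and let $q$ be the GMRES polynomial of $b$ at step $\kappa+1$. Step 3 applies to $q$. The matrix $(q(z)-q(A))(z-A)^{-1}$ is a polynomial of degree $\kappa$ in $A$, with constant term $(q(z)-1)/z$. By (5),
$$q(z)\,\langle(z-A)^{-1}b,y\rangle=\frac{q(z)-1}{z}+\eta(z),\qquad \eta(z)=\langle(z-A)^{-1}q(A)b,y\rangle.$$
On $\Gamma$ we have $|\eta|\lesssim\theta$, by (10) and (13), so $|\eta|\le1/n$. The circle $\Gamma$ encloses the spectrum but not the origin. Cauchy's formula therefore gives
$$g_{ij}=\frac1{2\pi \mathrm i}\oint_\Gamma\frac{p(z)}{q(z)}\Big(\eta(z)-\frac1z\Big)dz.$$
On $\Gamma$ we have $p/q=(1-z/\mu)^{i+j-W}(1+O(\nu/n))$. The leading term has modulus at most $1$, and its product with $1/z$ is analytic inside $\Gamma$. Hence $g_{ij}=O(\nu/n)$.

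We finish with the classical lower bound for triangular truncation [13], [1]. By Hilbert's inequality, the matrix with entries $h_{ij}=1/(W-\frac12-i-j)$ has norm at most $\pi$. Together with (13) and Step 4, this gives
$$\Big|\sum_{i,j} h_{ij}g_{ij}\Big|\le\pi W\max_i\|u_i(A)b\|\,\max_j\|v_j(A)^*y\|\le(1+o(1))\,\pi WD.$$
On the other hand, $\sum|h_{ij}|=O(W\log W)$, and
$$\sum_{i+j<W}h_{ij}=\sum_{l=0}^{W-1}\frac{W-l}{l+\frac12}\ge W\log W.$$
Thus $D\ge(\pi^{-1}-o(1))\log W$. $\square$

## 6. Sharpness of the logarithmic factor and hardness of recognizing envelopes

In this section we continue (11) so that it splits, in the sense of Lemma 4.1, exactly when a given 3-uniform hypergraph $H$ is 2-colorable. This means that the vertices can be given two colors with no monochromatic edge. Deciding this is NP-complete [15].

### The continuation

Let $H$ have $m$ vertices and edges in total. Choose positive integers $z_v$ and $z_e$, one for each vertex and each edge, that satisfy no nontrivial integer linear relation whose coefficients have absolute sum at most $8$. There are at most $(2m+1)^8$ such relations, so a greedy choice gives integers not exceeding $(2m+1)^8+1$.

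Let $L$ be twice the largest of these integers, and take $\nu$ so large that $N>4L$. For each vertex $v$ and each edge $e=(v_1,v_2,v_3)$, define the *special* integers
$$s_v=N+L+z_v,\qquad s_e^\pm=s_{v_3}\pm z_e.$$
They are distinct and lie in $[N,N+2L]$. For $N\le t<3N$, define
$$Q_t=\begin{cases}\{0,4\}&t\text{ special},\\ \{-2,0\}&\text{all other }t<2N,\\ \{5,9\}&t=2s_v,\\ \{5,7\}&t=s_e^++s_{v_1}\text{ or }t=s_e^-+s_{v_2},\\ \{9,11\}&\text{all other }t\ge2N.\end{cases}$$
A *splitting* is a pair of functions $a_1,a_2$ with $\{a_1(t),a_2(t)\}=Q_t$ for all $t$, such that
$$a_i(s)+a_i(t)\le a_i(s+t)\qquad(i=1,2;\quad s,t\ge N,\ s+t<3N). \tag{16}$$
In (16) both $s$ and $t$ are below $2N$. So the left side is even and the right side is odd, and the inequality, when it holds, has a margin of at least $1$.

**Lemma 6.1.** *A splitting exists if and only if $H$ is 2-colorable.*

*Proof.* Give a special $s$ the color $i$ for which $a_i(s)=4$. The left side of (16) is at most $4$ unless $s$ and $t$ are both special of color $i$. In that case (16) requires $a_i(s+t)\ge9$.

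By the choice of the $z$'s, the numbers $s_e^++s_{v_1}$ and $s_e^-+s_{v_2}$ have no other representation as a sum of two special integers. They force $s_e^+$ to differ in color from $s_{v_1}$, and $s_e^-$ to differ from $s_{v_2}$.

The only representations of $2s_v$ are $s_v+s_v$ and $s_e^++s_e^-$, for the edges with $v_3=v$. The first assigns the value $9$ to the color of $s_v$. The others then forbid $s_e^+$ and $s_e^-$ from both differing in color from $s_{v_3}$. This says exactly that $s_{v_1},s_{v_2},s_{v_3}$ do not all have the same color. The sets $\{9,11\}$ impose no condition. $\square$

Complete (11) by setting $f(n)=0$ and
$$f(2t)=\varepsilon^{(M+15)t+\min Q_t},\qquad f(2t+1)=\varepsilon^{(M+15)t+\max Q_t},\qquad N\le t<3N. \tag{17}$$

This sequence is admissible for every $H$. For $i<2N$ we have $f(i)\ge\rho^i\theta^{\lfloor i/2\rfloor}$, and $\rho^n\ge\varepsilon$. Let $1\le i\le j$ and $2N\le i+j<n$.

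- If $j<2N$, then $f(i+j)\le\varepsilon\theta^{\lfloor(i+j)/2\rfloor}\le f(i)f(j)$.
- If $i<2N\le j$, then $f(i+j)/f(j)\le\varepsilon\theta^{\lfloor i/2\rfloor}\le f(i)$, because the exponents in (17) are strictly increasing and all $Q_t$ lie in $[-2,11]$.
- If $i\ge2N$ and $i,j$ are both odd, the exponent of $f(i+j)$ contains an extra $M+15$, which suffices. If one of them is even, the two elements of the $Q$'s add up to at most $4$, while that for $i+j$ is at least $5$.

Monotonicity follows from submultiplicativity and $f(1)=\rho$.

### The case in which $H$ is not 2-colorable

Let $A$ satisfy (3) with $D\le n$. After scaling, $A$ satisfies (9). Fix an eigenvalue $\mu$, and suppose that another eigenvalue is farther than $n^{-5}$ from it. There are at most $n$ distinct eigenvalues, so some circle about $\mu$ of radius less than $n^{-5}$ meets the hypotheses of Lemma 4.1.

The lemma partitions $\{0,\dots,n-1\}$ into two sets $I_1$ and $I_2$, one containing $0$ and the other $1$. If $k$ is the element of $I_i$ with exactly $h$ predecessors in $I_i$, then $\psi_h(A_i)\asymp f(k)$. Also $\psi_h(A_i)=0$ for $h\ge|I_i|$.

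Let $x_i(t)$ be the number of elements of $I_i$ below $2t$. For $s,t\ge N$ with $s+t\le3N$,
$$\psi_{x_i(s)+x_i(t)}(A_i)\le\psi_{x_i(s)}(A_i)\,\psi_{x_i(t)}(A_i)\lesssim f(2s)f(2t)\le\varepsilon f(2s+2t-1).$$
If $x_i(s)+x_i(t)<x_i(s+t)$, the left side would be $\gtrsim f(2s+2t-1)$, which is impossible. So $x_i(s)+x_i(t)\ge x_i(s+t)$. Since $x_1(t)+x_2(t)=2t$, equality holds for both $i$.

For $N\le s<2N$ this gives $x_i(s+1)+x_i(N)=x_i(s)+x_i(N+1)$, so $x_i$ has a constant integer increment $c_i$ on $[N,2N]$. From $x_i(2N)=2x_i(N)$ and additivity we get $x_i(t)=c_it$ on $[N,3N]$. Both $c_i$ are positive and their sum is $2$. Hence $x_i(t)=t$.

Each $I_i$ therefore contains exactly one of $2t$ and $2t+1$. Thus $\psi_t(A_i)\asymp\varepsilon^{(M+15)t+a_i(t)}$, where $\{a_1(t),a_2(t)\}=Q_t$. Submultiplicativity of the envelope of $A_i$ now gives (16), contrary to Lemma 6.1.

So all eigenvalues lie within $n^{-5}$ of $\mu$, and Lemma 5.1 gives
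$$D(f)\ge(\pi^{-1}-o(1))\log n. \tag{18}$$

### The case in which $H$ is 2-colorable

Let $a_1,a_2$ be a splitting. We construct a matrix $A=B\oplus A_1\oplus A_2$ with envelope exactly $f$. Put
$$\mu=\frac{1-\rho^2}{1-\theta^2},\qquad X(z)=1-z/\mu,\qquad T(z)=1-z.$$

Theorem 3.1 applies to $f(0),\dots,f(2N-1),0$. Let $B$ be the resulting matrix of order $2N$, multiplied by $1-\rho^2$. Its polynomials are $p_k=X^{F(k)}T^{k-F(k)}$, and $\psi_k(B)=\|p_k(B)\|=f(k)$ for $k<2N$. Its characteristic polynomial is a multiple of $X^{N-1}T^N(z-1+\rho^2)$ by a constant. Since $X(1-\rho^2)=\theta^2$, we get
$$\|(X^hT^l)(B)\|\le f(2N-1)\,\theta^{2(h-N+1)}\le\theta^{h+1}\qquad(h,l\ge N). \tag{19}$$

The other two blocks depend on $4N$ parameters $\xi_i(t)\in[-\frac13,\frac13]$. For $i=1,2$, let
$$\omega_i(h)=\varepsilon^{(M+1)h}\quad(0\le h<N),\qquad \omega_i(t)=\varepsilon^{(M+15)t+a_i(t)+\xi_i(t)}\quad(N\le t<3N),$$
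and $\omega_i(3N)=0$. These sequences are admissible. For two indices that are at least $N$, this follows from the margin in (16). For $1\le h<N\le t$, it follows from $14h\ge13+\frac23$. For two indices below $N$ it is clear. All nonzero ratios $\omega_i(h+1)/\omega_i(h)$ are at least $\theta^2$.

Let $E$ be the orthogonal projector onto the last basis vector of $\mathbb C^{3N}$, and put
$$Y=S(\omega_1)+\theta^2E,\qquad A_1=\mu(I-Y),\qquad A_2=I-S(\omega_2).$$
Then $X(A_1)=Y$, $\|Y\|\le\theta$, and $\|T(A_1)\|\le1-\mu(1-\theta)\le\rho$. Also $\|T(A_2)\|=\varepsilon\theta$ and $\|X(A_2)\|\le3n^2$. Since $S(\omega_1)E=0$,
$$\|Y^h\|\le\sum_{j=0}^h\theta^{2j}\omega_1(h-j)\le n\,\omega_1(h)\qquad(h<3N).$$

The polynomial $X^{3N-1}T^{3N}(z-1+\rho^2)$ has degree $n$ and annihilates $A$. So $\psi_n(A)=0$.

For $k<2N$, the inequality $F(k)\le k-F(k)$ and the norm bounds above give $\|p_k(A_i)\|\le f(k)$ for $i=1,2$. Hence $\psi_k(A)=f(k)$ for these $k$, whatever the parameters.

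For $k=2t$ and $k=2t+1$ with $N\le t<3N$, let $m_k$ be the larger and the smaller of $\omega_1(t),\omega_2(t)$, respectively. Then $m_k=f(k)\varepsilon^{\xi_k}$, where $\xi_{2N},\dots,\xi_{n-1}$ is a fixed relabeling of the parameters. We claim that
$$\psi_k(A)\asymp\varphi_k(A)\asymp m_k,\qquad 2N\le k<n. \tag{20}$$

For the upper bound at $k=2t$, use $X^tT^t$. At $k=2t+1$, multiply it by $X$ if $\omega_1(t)>\omega_2(t)$, and by $T$ otherwise. This gains a factor $\theta$ on the block with the larger weight. In both cases the norm on $A_1\oplus A_2$ is $\lesssim m_k$. By (19), the norm on $B$ is at most $\theta^{t+1}\le m_k$.

For the lower bound, note that $X(A_1)^je_0=\omega_1(j)e_j$ and $T(A_2)^je_0=\omega_2(j)e_j$ for $j<3N$. The initial residual $e_0$ therefore gives $\psi_h(A_i)\ge\omega_i(h)/\sqrt n$. Lemma 4.1 applies to $A_1\oplus A_2$ with the circle $|z-1|=\frac12$, and it yields $\psi_k(A)\ge\psi_k(A_1\oplus A_2)\gtrsim m_k$. This proves (20).

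By (20) and the choice of $C_0$, the continuous map
$$(\xi_k)\longmapsto\big(-\log_\varepsilon(\psi_k(A)/m_k)\big),\qquad 2N\le k<n,$$
sends the cube $[-\frac13,\frac13]^{4N}$ into itself. By Brouwer's theorem it has a fixed point. At that point $\psi_k(A)=m_k\varepsilon^{-\xi_k}=f(k)$ for $2N\le k<n$. The matrix $A$ is real and has order $8N=4n/3$.

### The result

Fix $0<c<1/\pi$. Take the least $\nu$ for which $N>4L$, $c\log n>1$, and the right side of (18) is at least $c\log n$. Then $n$ is polynomial in the size of $H$. The numbers $f(k)$ are rational and can be written down in binary in polynomial time.

If instead we fix one hypergraph that is not 2-colorable and let $\nu\to\infty$, then (18) holds along lengths $n\sim24\nu^22^\nu$. Since $D_n$ is nondecreasing, this and Theorem 2.1 give (4). We collect these conclusions.

**Theorem 6.2.** *The optimal factor in (3) satisfies $D_n/\log n\to1/\pi$. Moreover, for every $0<c<1/\pi$, it is NP-hard to distinguish the following two cases for an admissible rational sequence $f$ of length $n$:*

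1. *$f$ is exactly the envelope of GMRES for a real matrix of order $4n/3$;*
2. *every nonsingular matrix, of any order, that satisfies (3) has $D\ge c\log n>1$.*

*In particular, deciding whether a rational sequence is the envelope of some matrix is NP-hard.*

The theorem also holds with $\varphi_k$ in place of $\psi_k$. Theorem 2.1 covers both quantities. The construction for case 1 carries over by (20) and the continuity of $\varphi_k$ [4]. Case 2 carries over because every ideal GMRES curve is an envelope. Indeed, the minimax theorem, applied to $\operatorname{tr}(p(A)Zp(A)^*)$ with $Z\ge0$ and $\operatorname{tr}Z=1$, gives $\varphi_k(A)=\psi_k(I\otimes A)$, where $I$ has the order of $A$.

## 7. Conclusions and open questions

Monotonicity and submultiplicativity determine the possible envelopes of GMRES up to the factor $\pi^{-1}\log n$, in the sense of (3). This factor is asymptotically optimal. Unless P $=$ NP, no polynomial-time test accepts all envelopes while rejecting all admissible sequences with $D(f)\ge c\log n>1$, for any fixed $0<c<1/\pi$. The problem posed in [8] thus has a simple approximate answer, and under the same assumption it has no efficiently checkable exact one.

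The role of the eigenvalues also changes when one passes from a single initial residual to the envelope. For the curves obtained from hypergraphs that are not 2-colorable, Theorem 2.1 supplies matrices satisfying (3) with $D\le n$. Every such matrix has, after scaling, its whole spectrum in a disk of radius $n^{-5}$. The spectrum therefore cannot be prescribed freely, as it can in [8].

Some questions remain. Our lower bound concerns envelopes that lie below $f$. We do not know whether an unbounded factor is still needed if the envelope may also exceed $f$ by that factor. The hard instances in Theorem 6.2 are realized by matrices of order $4n/3$, and the complexity of the problem restricted to order exactly $n$ is not settled here. Finally, it would be useful to find natural classes of exactly attainable curves beyond those of Theorem 3.1.

## References

[1] J. R. Angelos, C. C. Cowen, and S. K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl., 170 (1992), pp. 117–135.

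[2] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[3] M. Embree, *How descriptive are GMRES convergence bounds?*, arXiv:2209.01231.

[4] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[5] V. Faber, J. Liesen, and P. Tichý, *Characterization of worst-case GMRES*, arXiv:1302.5535.

[6] G. Fici and Zs. Lipták, *On prefix normal words*, in Developments in Language Theory, Lecture Notes in Comput. Sci. 6795, Springer, 2011, pp. 228–238.

[7] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

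[9] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[10] P. R. Halmos, *A Hilbert Space Problem Book*, 2nd ed., Springer, 1982.

[11] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[12] M. Kubínová and K. M. Soodhalter, *Admissible and attainable convergence behavior of block Arnoldi and GMRES*, arXiv:1907.03677.

[13] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), pp. 43–68.

[14] E. Landau, *Abschätzung der Koeffizientensumme einer Potenzreihe*, Arch. Math. Phys. (3), 21 (1913), pp. 42–50, 250–255.

[15] L. Lovász, *Coverings and colorings of hypergraphs*, in Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973, pp. 3–12.

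[16] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193.

[17] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[18] P. Tichý, J. Liesen, and V. Faber, *On worst-case GMRES, ideal GMRES, and the polynomial numerical hull of a Jordan block*, Electron. Trans. Numer. Anal., 26 (2007), pp. 453–473.

[19] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

[20] E. Vecharynski and J. Langou, *Any decreasing cycle-convergence curve is possible for restarted GMRES*, arXiv:0907.3573.
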